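# Equilibria of Constrained Network Slicing Games: The exact loss of stability due to service guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GREET mechanism of Zheng, de Veciana and Banchs lets network slices bid for resources while entitling each slice to a pre-agreed share of every resource. We ask how close to equilibrium the slices can be brought under such guarantees. We first show that, contrary to the existence theorem stated for GREET, a pure Nash equilibrium can fail to exist with two slices, two base stations and one arbitrarily small guarantee. We then determine the worst case exactly. For α-fair slices with well dimensioned shares and a positive minimum bid, there is always a profile at which no deviation is worth more to a slice than multiplying its resources by $(13+5\sqrt5)/22\approx1.0991$. This factor is tight, and we obtain the tight factor for every bound on the guarantees held where extra rate is valued. GREET is optimal in this respect among all rules that are proportional at underloaded stations and, at overloaded ones, honor the guarantees without awarding more than was bid. Below the tight factor, deciding whether an approximate equilibrium exists is NP-hard. Finally, we give a simple rule outside this class that keeps the guarantees and has an exact equilibrium under the same assumptions.

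## I. Introduction

Network slicing lets several tenants run their own services on one mobile infrastructure. A tenant wants to move resources to wherever its users are, and it also wants to know that other tenants cannot crowd it out. Two kinds of bidding schemes have been studied for this purpose.

*Share-based schemes* [2], [3] give each slice a budget and divide each base station in proportion to the bids placed on it, as in the trading post of Shapley and Shubik [4]. A slice's allocation is concave in its own bid, and the equilibrium theory of these schemes rests on that fact.

*Schemes with guaranteed shares* also entitle a slice to a fixed fraction of each station at a fixed price. GREET [1] does so by keeping the proportional rule while the bids at a station total at most 1, and serving the guarantees first otherwise. Lemma 1 of [1] states that best responses remain convex problems. Theorem 1 of [1] deduces that a Nash Equilibrium (NE) exists when weights are bounded away from zero. (Statement numbers refer to the January 2020 arXiv version. All equilibria in this paper are pure.)

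We show that both statements fail. Where GREET passes from one regime to the other, the return on a slice's next unit of bid can jump *up*. This raises the question that we answer: **how much stability is lost to the guarantees, and could another way of dividing an overloaded station lose less?**

*Key contributions*:

- We give a symmetric network of two proportionally fair slices in which any guarantee $s\in(0,1)$, granted to one slice at one station, leaves no NE (Section III-B).
- For α-fair slices with well dimensioned shares and a minimum bid, we prove that a $\beta^*(\sigma)$-approximate NE exists. Here $\beta^*$ is an explicit function below $1.1$, and $\sigma$ is the largest guarantee that a slice holds at a station where it values extra rate (Section III-C).
- We prove that $\beta^*(\sigma)$ is tight for every $\sigma$, using elastic and inelastic users. The lower bound covers every rule that differs from GREET only in how it rations the excess bids at overloaded stations. Under GREET it is NP-hard to tell a network with an exact NE from one with no $\beta$-approximate NE, for each $\beta<\beta^*(\sigma)$ (Section III-D).
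- We give a rule with the same guarantees that restores exact equilibria under the same assumptions (Section IV).

The existence proof uses convexification, an idea that goes back to Starr [5] and to Aubin and Ekeland [6]. Liu, Oudjane and Wan [7] apply it to nonconvex aggregative games and obtain additive errors that vanish as players become small. Our bound is multiplicative, needs no such smallness, and is tight. Deriving hardness by letting a formula switch off a game without equilibria follows Christodoulou et al. [8], who treat weighted congestion games. Players that act as inverting gates appear, for instance, in [9].

## II. Resource Allocation Approach

This section recalls the model of [1] and defines the class of rules against which we compare GREET.

### A. System model

A finite set $\mathcal V$ of slices shares a finite set $\mathcal B$ of base stations, each of unit capacity. Slice $v$ has users at the stations in $\mathcal B^v$. It holds *guaranteed shares* $s_b^v\ge0$, with $\sum_v s_b^v\le1$, and an *excess share* $e^v\geq0$. Its *overall share* is $s^v=\sum_b s_b^v+e^v$.

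Fix a minimum bid $\delta>0$. A strategy $\mathbf l^v$ of slice $v$ consists of bids $l_b^v\ge\delta$ at the stations in $\mathcal B^v$, with sum at most $s^v$. Its bids elsewhere are zero. We write

$$l_b=\sum_v l_b^v,\qquad l_b^{-v}=l_b-l_b^v,\qquad \mu_b^v=\min(l_b^v,s_b^v),\qquad \Delta_b^v=l_b^v-\mu_b^v .$$

Station $b$ is *underloaded* if $l_b\le1$ and *overloaded* otherwise. Its *slack* is $\kappa_b=(1-l_b)_+$.

In [1] the bound $\delta$ applies to each user's part of a bid. The two formulations coincide when a slice has at most one user per station, which is so in all our negative results.

### B. GREET and admissible rules

**Definition 1 (GREET resource allocation [1]).** Slice $v$ receives the fraction

$$f_b^v=\begin{cases}l_b^v/l_b,& l_b\le1,\\[1mm] \mu_b^v+\dfrac{\Delta_b^v}{\sum_{v'}\Delta_b^{v'}}\Big(1-\sum_{v'}\mu_b^{v'}\Big),& l_b>1\end{cases}\tag{1}$$

of station $b$.

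The second line is a case of rationing with baselines [10], with bids as claims and guarantees as baselines. The excess bids could be rationed in many other ways, for example by priority or by equal awards. The next definition covers all of them.

**Definition 2 (Admissible rule).** A rule is *admissible* if it is proportional at underloaded stations, and at overloaded ones satisfies $\mu_b^v\le f_b^v\le l_b^v$ and $\sum_v f_b^v\le1$.

GREET is admissible. It is also continuous, since $0\le l_b^v-f_b^v\le l_b-1$ at an overloaded station. Every admissible rule satisfies

$$\mu_b^v\le f_b^v\le l_b^v/\min(1,l_b).\tag{2}$$

Moreover, for $\theta\le s_b^v$ with $\theta<1$,

$$f_b^v\ge\theta\iff l_b^v\ge\min\Big(\theta,\ \frac{\theta}{1-\theta}\,l_b^{-v}\Big).\tag{3}$$

Necessity in (3) follows from (2), as does sufficiency when $l_b^v\ge\theta$. If instead $\theta>l_b^v\ge\theta l_b^{-v}/(1-\theta)$, then $l_b<1$ and the proportional rule gives at least $\theta$.

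## III. Network Slicing Game Analysis

We first describe the utilities, and then study exact and approximate equilibria. Proofs are in the Appendix.

### A. Slice utilities

A user $u$ given a fraction $f_u$ of its station obtains rate $c_uf_u$, where $c_u>0$. It has a minimum rate $\gamma_u\ge0$ and a priority $\phi_u\ge0$. Its utility is $\phi_uF^v(c_uf_u-\gamma_u)$ if $c_uf_u\ge\gamma_u$, and $-\infty$ otherwise. Here $F^v(x)=x^{1-\alpha^v}/(1-\alpha^v)$ with $\alpha^v\ge0$, or $F^v(x)=\log x$ if $\alpha^v=1$. As in Algorithm 1 of [1], a rate equal to $\gamma_u$ meets the requirement.

A user is *elastic* if $\gamma_u=0<\phi_u$. It is *inelastic* if $\phi_u=0<\gamma_u$, and then has utility 0 whenever its requirement is met.

Let $\underline f_b^v$ be the sum of $\gamma_u/c_u$ over the users of $v$ at $b$. Let $\mathcal E^v$ be the set of stations where $v$ has a user with $\phi_u>0$. Let $W^v(\mathbf f)$ be the sum of the utilities of $v$'s users when it divides the resources $\mathbf f=(f_b)\ge0$ optimally among them. This is $-\infty$ unless $f_b\ge\underline f_b^v$ for all $b$. In that case the scaling property of $F^v$ gives

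$$W^v(\mathbf f)=\text{const}+\sum_{b\in\mathcal E^v}\omega_b^v\,F^v(f_b-\underline f_b^v)\tag{4}$$

for some constants $\omega_b^v>0$.

Since α-fair utilities can be negative, we measure the gain from a deviation by the extra capacity that would match it.

**Definition 3 (Approximate equilibrium).** Let $\beta\ge1$. Slice $v$ is *$\beta$-stable* at a profile $\mathbf l$ if its minimum rates are met and

$$W^v\big(\mathbf f^v(\mathbf x,\mathbf l^{-v})\big)\le W^v\big(\beta\,\mathbf f^v(\mathbf l)\big)\quad\text{for every strategy }\mathbf x\text{ of }v.$$

A *$\beta$-NE* is a profile at which all slices are $\beta$-stable.

A 1-NE is an exact NE. For a slice with only elastic users, $\beta$-stability says that no deviation raises the weighted power mean of its users' rates by more than a factor $\beta$. In the networks of Section III-D utilities are linear, and Definition 3 is the usual multiplicative notion.

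**Assumption 1 (Well dimensioned shares).** For all $v$ and all $b\in\mathcal B^v$:

$$\text{(i) }\ \underline f_b^v\le s_b^v,\qquad \text{(ii) }\sum_{b'\in\mathcal B^v}\max(s_{b'}^v,\delta)\le s^v,\qquad \text{(iii) }\sum_{v'\ne v}s_b^{v'}<1 .$$

Part (i) is Assumption 1 of [1]. Part (ii) says that the minimum bid does not prevent a slice from claiming its guarantees. Part (iii) says that a slice's users cannot be locked out of their station.

### B. Exact equilibria

Suppose a slice holds a guarantee of $0.9$ at a station where the others bid $0.5$. Bids of $0.3$, $0.5$ and $0.7$ earn it $0.375$, $0.5$ and $0.7$. Its allocation is therefore not concave in its bid, whereas the proof of [1, Lemma 1] takes it to be. The following result shows that this matters even in the most basic network.

**Theorem 1.** *Consider two slices with overall share 1 and two stations $a,b$. Each slice has one elastic user at each station and utility $\frac12\log f_a^v+\frac12\log f_b^v$. Let $s_a^1=s$, and let all other guaranteed shares be zero. For every $s\in(0,1)$ and every $\delta\in(0,\frac12)$, the game under GREET has no NE.*

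This network meets the hypotheses of [1, Theorem 1], and it meets our Assumption 1 when $\delta\le1-s$. The minimum-rate guarantees of [1], and its convergence theorems for the GREET share allocation policy, do not use concavity.

### C. Approximate equilibria

The lack of concavity can be measured exactly. For $s\in[0,1]$ and $t\in(0,1)$, let

$$h(s,t)=\frac{s\,t^2(1-t)^2}{1-st^2},\qquad \varepsilon(s)=\sup_{0<t<1}h(s,t),\qquad \beta^*(s)=\frac1{1-\varepsilon(s)}.\tag{5}$$

The function $\varepsilon$ is increasing. For $s=1$ the supremum is attained at $t=(\sqrt5-1)/2$, which gives $\varepsilon(1)=(5\sqrt5-11)/2$ and $\beta^*(1)=(13+5\sqrt5)/22$. In general $s/16\le\varepsilon(s)\le s\,\varepsilon(1)$.

| $s$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| $\beta^*(s)$ | 1 | 1.006 | 1.017 | 1.037 | 1.063 | 1.099 |

The lemma below says that averaging its bids costs a slice at most a fraction $\varepsilon(s)$ of its guarantee.

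**Lemma 1.** *Fix the bids of the other slices at a station. Let $g(x)$ be the GREET allocation of a slice with guaranteed share $s$ that bids $x>0$ there. For every convex combination of positive bids,*

$$g\Big(\sum_i p_ix_i\Big)\ge\sum_i p_i\,g(x_i)-s\,\varepsilon(s).$$

A slice can always afford its guarantees, so these losses add up to a small fraction of the value of its best response. They matter only at stations where the slice values extra rate. We therefore define the *contested guarantee* of a network as $\max\{s_b^v: v\in\mathcal V,\ b\in\mathcal E^v\}$.

**Theorem 2.** *Suppose that Assumption 1 holds and that the contested guarantee is at most $\sigma\in[0,1]$. Then the game under GREET has a $\beta^*(\sigma)$-NE.*

The factor does not depend on the numbers of slices and stations, on the fairness parameters, or on $\delta$. The case $\sigma=0$ recovers part of [1, Theorem 1]: under Assumption 1, an exact NE exists if slices hold guarantees only where their users are all inelastic.

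### D. Optimality of the factor

The next result shows that Theorem 2 cannot be improved, either by a better analysis or by another admissible rule.

**Theorem 3.** *Let $\sigma\in(0,1]$ and $1\le\beta<\beta^*(\sigma)$. There is a network with contested guarantee at most $\sigma$ such that, for all sufficiently small $\delta>0$, Assumption 1 holds and no admissible rule yields a $\beta$-NE. In this network $\alpha^v=0$ for all slices, and every user is elastic or inelastic.*

The difficulty is that the slices used to destabilize the network need only respond approximately themselves. We use minimum rates to build a feedback loop that holds the total bid at a station arbitrarily close to 1, even if each slice in the loop forgoes half of its best utility. These slices hold large guarantees, but only at stations where their users are inelastic.

The same factor marks the point at which existence becomes hard to decide.

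**Theorem 4.** *Fix $\sigma\in(0,1]$ and $1\le\beta<\beta^*(\sigma)$. Among GREET games that satisfy Assumption 1 and have contested guarantee at most $\sigma$, it is NP-hard to distinguish those with an exact NE from those with no $\beta$-NE.*

## IV. A Concave Allocation Rule

By Theorem 3, a rule that always has an exact equilibrium cannot be admissible. It can nevertheless stay close to (1). We serve the guarantees first at *every* load, and divide the remainder in proportion to the *whole* bids:

$$\hat f_b^v=\mu_b^v+\frac{l_b^v}{l_b}\Big(1-\sum_{v'}\mu_b^{v'}\Big).\tag{6}$$

This rule allocates the entire station and gives each slice at least $\min(l_b^v,s_b^v)$. It reduces to the proportional rule when there are no guarantees.

**Theorem 5.** *Under rule (6), each slice's allocation at a station is concave in its own bid. If Assumption 1 holds, the game has an exact NE that meets all minimum rates.*

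In exchange, a guarantee can now give its holder more than a proportional share of an underloaded station.

## V. Conclusions

Switching from proportional sharing to guaranteed shares at overload can destroy equilibrium. With well dimensioned shares the worst-case loss is exactly the factor $\beta^*(\sigma)$, which is less than ten percent of a slice's resources, and no admissible rule does better than GREET. A provider that needs exact equilibria can use rule (6).

Theorem 2 is an existence result and does not supply dynamics that reach the profile. Our matching lower bound uses inelastic users, so the tight factor for purely elastic networks remains open.

## Appendix: Proofs of the Theorems

### Proof of Theorem 1

Suppose a NE exists. Station $b$ carries no guarantees, so it is divided proportionally at every load. A higher bid there is strictly better, so both slices spend their whole share. Let $x,y\in[\delta,1-\delta]$ be the bids of slices 1 and 2 at $a$, and let $T=x+y$.

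Drop the factor $\frac12$ from the utilities. The marginal utility of slice 1 at $b$ is $\frac{1-y}{(1-x)(2-T)}$. At $a$ it is $\frac{y}{xT}$ as long as $a$ is underloaded. For slice 2, exchange $x$ and $y$.

*Case $T<1$.* Take a slice with the smaller bid at $a$. Its marginal utility is above 1 at $a$ and below 1 at $b$. Its bid at $b$ exceeds $\frac12>\delta$, so it gains by shifting some of that bid to $a$.

*Case $T=1$.* If $x\ne y$, take the slice with the larger bid at $a$, and let it shift some of that bid to $b$. Station $a$ stays underloaded. The slice loses utility at a rate below 1 and gains it at a rate above 1.

If $x=y=\frac12$, slice 1 receives half of each station. Shifting its bid toward $a$ lowers $f_b^1$ at rate $\frac12$. It raises $f_a^1$ at rate $1$ if $s>\frac12$, and at rate $\frac1{2(1-s)}$ otherwise. Both rates exceed $\frac12$, so slice 1 gains.

*Case $T>1$.* Now $x,y>\delta$, so both slices can shift bids toward $b$. If $x\le s$, slice 2 receives $1-x$ at $a$ even after a small such shift, so it gains. Hence $x>s$, and

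$$f_a^1=\frac{x-s+sy}{T-s},\qquad f_a^2=\frac{(1-s)y}{T-s}.$$

Since neither slice gains by shifting toward $b$,

$$\frac{(1-s)y}{x-s+sy}\ge\frac{T-s}{2-T}\cdot\frac{1-y}{1-x},\qquad \frac{x-s}{y}\ge\frac{T-s}{2-T}\cdot\frac{1-x}{1-y}.$$

We have $(T-s)/(2-T)>1-s$. The first inequality therefore gives $x-y<s(1-y)^2$, and the second gives $(1-sy)(x-y)>s(1-y)^2$. As $0<1-sy<1$, these contradict each other. ∎

### Proof of Lemma 1

Let $L$ be the total bid of the other slices, and let $G\le\min(L,1-s)$ be the sum of their values $\mu_b^{v'}$. If $L=0$ then $g\equiv1$, so assume $L>0$. Put $k=1-L$.

For $x\le k$ we have $g(x)=x/(x+L)$, which is concave. For $x>k$ we have $g(x)=x$ if $x\le s$. If $x>k$ and $y=x-s>0$, then

$$g(x)=s+\frac{(1-s-G)\,y}{y+L-G}\le s+\frac{(1-s)\,y}{y+L},\tag{7}$$

where the inequality holds because $y+L>1-s$. If $k<s$, the right derivative of $g$ at $s$ is $(1-s-G)/(L-G)<1$. So in all cases $g$ is concave to the right of $k$. This proves the lemma when $L\ge1$. From now on $0<L<1$, and $g(k)=k$.

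*Reduction to one point.* For fixed $x_i$ and fixed mean $\sum p_ix_i$, maximizing $\sum p_ig(x_i)$ over $p\geq0$ is a linear program with two equality constraints. It therefore suffices to treat chords between two points.

A chord minus $g$ vanishes at the endpoints and is convex on each side of $k$. If it is positive anywhere, its maximum is at $k$. Hence it suffices to find a line that lies above $g$ and has height at most $k+s\,\varepsilon(s)$ at $k$.

*Lines above $g$.* Let $\lambda\in(0,1]$ and $q=\sqrt{1-s}$. For $x\le k$, put $p=x+L$. Then

$$g(x)-k-\lambda(x-k)=L+\lambda-\frac Lp-\lambda p\le A_1:=(\sqrt\lambda-\sqrt L)^2 .$$

For $x>k$, use (7) together with $\sup_{y\ge0}\big[\frac{q^2y}{y+L}-\lambda y\big]=(q-\sqrt{\lambda L})_+^2$. This gives

$$g(x)-k-\lambda(x-k)\le A_2:=(1-\lambda)(L-q^2)+(q-\sqrt{\lambda L})_+^2 .$$

The bound also covers $k<x\le s$, because $s-k=L-q^2$. It remains to choose $\lambda$ with $A_1=A_2\le s\,\varepsilon(s)$. Put $t_0=1/(1+q)$.

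*Case $L\le q(1+q)/2$.* Here $q>0$, so $t_0<1$. Take $\lambda=4L/(1+q)^2\le1$. Then $\sqrt{\lambda L}\le q$, so $A_2=(\sqrt L-q\sqrt\lambda)^2$, and

$$A_1=A_2=L\Big(\frac{1-q}{1+q}\Big)^2\le\frac{q(1-q)^2}{2(1+q)}=s\,h(s,t_0).$$

*Case $L>q(1+q)/2$.* For $t\in(0,1)$ define

$$\lambda_t=1-st^2,\qquad L_t=(1-st)^2/\lambda_t .$$

Direct expansion gives $L_t-1+s=s(1-t)^2/\lambda_t$ and $\sqrt{\lambda_t}-\sqrt{L_t}=st(1-t)/\sqrt{\lambda_t}$. Hence

$$(\sqrt{\lambda_t}-\sqrt{L_t})^2=(1-\lambda_t)(L_t-1+s)=s\,h(s,t).\tag{8}$$

The continuous function $L_t$ tends to 1 as $t\to0$, and to $q(1+q)/2$ as $t\to t_0$. So $L=L_t$ for some $t\in(0,t_0)$. Take $\lambda=\lambda_t$. Then $\sqrt{\lambda L}=1-st\ge1-st_0=q$, and (8) gives $A_1=A_2=s\,h(s,t)$. ∎

### Proof of Theorem 2

Let $\beta=\beta^*(\sigma)$. We linearize each slice's utility at $\beta$ times its current allocation, and convexify the best responses to this linear objective.

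For a profile $\mathbf l$, let $X^v(\mathbf l)$ be the set of strategies of $v$ that meet its minimum rates against $\mathbf l^{-v}$. By (3), this set is given by the budget constraint and by lower bounds on the bids that are continuous in $\mathbf l$. (If $\underline f_b^v=1$, then $v$ is alone at $b$ by Assumption 1, and the bound is $\delta$.) By Assumption 1, the set contains the strategy $\big(\max(s_b^v,\delta)\big)_{b\in\mathcal B^v}$. So $X^v(\mathbf l)$ is a nonempty, possibly degenerate, simplex whose vertices vary continuously.

For $b\in\mathcal E^v$ define

$$\pi_b^v(\mathbf l)=\omega_b^v\,(F^v)'\Big(\beta\max\big(f_b^v(\mathbf l),\underline f_b^v\big)-\underline f_b^v\Big),$$

and set $\pi_b^v=0$ for other $b$. The argument of $(F^v)'$ is positive. Indeed, if $\underline f_b^v>0$ then $\sigma>0$ and $\beta>1$. If $\underline f_b^v=0$, then $f_b^v(\mathbf l)>0$ by (1) and Assumption 1(iii). Hence $\pi^v$ is continuous and nonnegative.

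Let $\Gamma^v(\mathbf l)$ be the convex hull of the maximizers of $\pi^v(\mathbf l)\cdot\mathbf f^v(\mathbf x,\mathbf l^{-v})$ over $\mathbf x\in X^v(\mathbf l)$. By Berge's maximum theorem, $\Gamma^v$ is upper hemicontinuous with nonempty, compact, convex values. By Kakutani's theorem there is a profile with $\mathbf l^v\in\Gamma^v(\mathbf l)$ for all $v$. Since $X^v(\mathbf l)$ is convex, this profile meets all minimum rates.

Fix $v$, write $\pi=\pi^v(\mathbf l)$, and let $M$ be the maximum of the linear objective. The strategy $(\max(s_b^v,\delta))_b$ obtains at least $s_b^v$ at each $b\in\mathcal B^v$, so $M\ge\sum_b\pi_bs_b^v$. The strategy $\mathbf l^v$ is a convex combination of maximizers. Applying Lemma 1 at each station of $\mathcal E^v$,

$$\pi\cdot\mathbf f^v(\mathbf l)\ge M-\varepsilon(\sigma)\sum_b\pi_bs_b^v\ge(1-\varepsilon(\sigma))M=M/\beta .$$

By (4), $\pi$ is a supergradient of the concave function $W^v$ at $\beta\mathbf f^v(\mathbf l)$. So for every $\mathbf x\in X^v(\mathbf l)$,

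$$W^v\big(\mathbf f^v(\mathbf x,\mathbf l^{-v})\big)-W^v\big(\beta\mathbf f^v(\mathbf l)\big)\le M-\beta\,\pi\cdot\mathbf f^v(\mathbf l)\le0 .$$

All other strategies have utility $-\infty$. ∎

### Proof of Theorem 3

By continuity of $h$, we can fix rationals $s\in(0,\sigma)$ and $t\in(0,1)$ such that $h=h(s,t)$ satisfies

$$\beta(1-h)<1.\tag{9}$$

Let $\lambda=\lambda_t$ and $L^*=L_t$ be as in (8). Then $1-s<L^*<\lambda<1$.

Let $n\ge20$ be a large integer. Put $\eta=1/n$, and let $0<\delta\le\eta^7$. Throughout, $c_u=1$, $\alpha^v=0$, and the rule is any admissible one. Since $\beta<2$, a $\beta$-stable slice is 2-stable.

**Step 1: relays.** A *relay from station $i$ to station $o$ with parameter $\theta\in[\eta^2,1)$* is a slice with two users. At $i$ it has an inelastic user with minimum rate $\theta$, and guaranteed share $\theta$. At $o$ it has an elastic user and no guarantee. Its excess share is $\eta^7$. Its utility is $f_o^v$ whenever $f_i^v\ge\theta$.

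By (3), a relay meets its minimum rate exactly when it bids at least $\theta-y^v$ at $i$, where

$$y^v=\theta\Big(1-\frac{l_i^{-v}}{1-\theta}\Big)_+ .$$

**Lemma 2.** *A 2-stable relay satisfies:*

- *(a) $l_o^v\le\eta^7+\theta\kappa_i$;*
- *(b) $y^v\ge\theta\kappa_i$;*
- *(c) $\min(y^v,\kappa_o)\le2f_o^v$.*

*Proof.* By (2), $l_i^v\ge\theta(1-\kappa_i)$, and the budget gives (a). If $\kappa_i>0$, station $i$ is divided proportionally, so $l_i^{-v}\le(1-\theta)l_i$. This gives (b).

For (c), let $z=\min(y^v,\kappa_o)$ and assume $z>0$. Then $o$ is underloaded and $f_o^v\ge\delta$, so we may assume $z>\delta$. The relay can afford to bid $\max(\delta,\theta-y^v)$ at $i$ and $z$ at $o$. This meets its minimum rate and leaves $o$ underloaded, so it earns at least $z$. ∎

**Step 2: chains and regulators.** A *chain from $a$ to $a'$* consists of two new stations $b_1,b_2$, used by no other slices, and three relays:

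- $P$ from $a$ to $b_1$, with parameter $\eta^2$;
- $Q$ from $b_1$ to $b_2$, with parameter $1-\eta^4$;
- $R$ from $b_2$ to $a'$, with parameter $1-\eta^2$.

A *regulator at $a$* consists of $n$ chains from $a$ to $a$.

**Lemma 3.** *Suppose that all the relays concerned are 2-stable.*

- *(a) In a chain from $a$ to $a'$, if $\kappa_a\le\eta^3$ then $l_{a'}^R\le3\eta^2$.*
- *(b) A station $a$ with a regulator has $\kappa_a\le2\eta$. If moreover $\kappa_a\le\eta^3$, the regulator's total bid at $a$ is at most $5\eta$.*

*Proof.* The minimum rates of $Q$ and $R$ force $f_{b_1}^P\le\eta^4$ and $f_{b_2}^Q\le\eta^2$.

(a) Lemma 2(a) gives $l_{b_1}^P\le2\eta^5$, so $y^Q\ge(1-\eta^4)(1-2\eta)\ge\frac12$. Lemma 2(c) for $Q$ then gives $\kappa_{b_2}\le2\eta^2$. Lemma 2(a) for $R$ gives $l_{a'}^R\le3\eta^2$.

(b) Suppose $\kappa_a>2\eta$. In each chain, Lemma 2(b) gives $y^P>2\eta^3$. Lemma 2(c) for $P$ then gives $\kappa_{b_1}\le2\eta^4$, and Lemma 2(a) gives $l_{b_2}^Q\le3\eta^4$. Hence $y^R\ge(1-\eta^2)(1-3\eta^2)\ge\frac12$.

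One of the $n$ relays $R$ receives at most $\eta$ of station $a$. For this relay $\min(y^R,\kappa_a)>2\eta\ge2f_a^R$, contradicting Lemma 2(c).

Finally, if $\kappa_a\le\eta^3$, each $R$ bids at most $3\eta^2$ at $a$ by part (a). Each $P$ bids at most its budget $\eta^2+\eta^7$. The total is at most $5\eta$. ∎

**Step 3: the network.** Let $m=n^3$. The network $H_n$ has stations $a_0,\dots,a_m$, each with a regulator, and one further slice, called slice 0. Slice 0 has an elastic user at each $a_j$. Up to a positive constant, its utility is

$$f_{a_0}^0+\lambda\sum_{j=1}^m f_{a_j}^0 .$$

It has guaranteed share $s$ at $a_0$, no other guarantee, and excess share $m\eta^7=\eta^4$.

Once $s+\eta<1$, the guarantees at every station total less than 1 and Assumption 1 holds. The contested guarantee is $s$. The theorem thus follows from the next lemma, whose extra generality is needed for Theorem 4.

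**Lemma 4.** *For all large $n$, uniformly in $\delta\le\eta^7$ and in the admissible rule, there is no profile at which all slices of $H_n$ are $\beta$-stable. This remains true if outside slices place bids totalling at most $\eta$ at $a_0$.*

*Proof.* Suppose such profiles exist for infinitely many $n$. Pass to a subsequence along which the bid $x_n$ of slice 0 at $a_0$ converges. Write the limit as $1-L$, so that $L\in[1-s,1]$.

By Lemma 3(b) and (2), the utility of slice 0 is at most

$$\frac{x_n+\lambda(s+\eta^4-x_n)}{1-2\eta}\ \longrightarrow\ u(L):=1-L+\lambda(s-1+L).$$

The function $u$ is decreasing. By (8), $u(L^*)=s(1-h)$.

Next we bound the bids that slice 0 faces, applying Lemma 3(b) according to whether the slack exceeds $\eta^3$. At $a_0$ the other slices bid at most $\max(1-x_n,6\eta)$, which tends to $L$. At each $a_j$ with $j\ge1$ they bid at most $\max(1-\eta^3,5\eta)=1-\eta^3$.

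For fixed $z\in(0,s]$ and large $n$, slice 0 can afford the following deviation. It bids $z$ at $a_0$, and $\max(\delta,(s-z)/m)\le\eta^3$ at each other $a_j$. Those stations are then underloaded, so together they yield at least $s-z$.

*Case $L\ge L^*$.* Take $z=s$. The guarantee gives utility at least $s$. Stability then requires $s\le\beta u(L)\le\beta s(1-h)$, contradicting (9).

*Case $L<L^*$.* Take $z=\sqrt{L/\lambda}-L$. Since $L<\lambda<1$, we have $0<z<1-L\le s$. So after the deviation $a_0$ is underloaded for large $n$. In the limit, the deviation earns at least

$$\frac z{z+L}+\lambda(s-z)=u(L)+(\sqrt\lambda-\sqrt L)^2 .$$

Hence $\beta\ge1+r(L)$, where $r(L)=(\sqrt\lambda-\sqrt L)^2/u(L)$. On $[1-s,L^*]$ we have $0<\sqrt{\lambda L}-L\le1-L\le u(L)$, and therefore

$$\frac{r'(L)}{r(L)}=-\frac1{\sqrt{\lambda L}-L}+\frac{1-\lambda}{u(L)}<0 .$$

By (8), $\beta\ge1+r(L^*)=1/(1-h)$. This again contradicts (9). ∎

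### Proof of Theorem 4

Satisfiability is NP-complete for CNF formulas with three literals per clause and at most four occurrences of each variable [11]. Fix $n$ so large that Lemma 4 holds, $s+\eta<1$ and $1-3\eta\ge\lambda$. Set $\delta=\eta^7$. Given such a formula, build the following network.

- Each clause gets its own copy of $H_n$.
- Each variable $\xi$ gets a station $b_\xi$ and a *variable slice*. This slice has a single inelastic user, at $b_\xi$, with minimum rate and guaranteed share $\frac14$. Its overall share is 1.
- Each positive occurrence of $\xi$ gets two chains from $b_\xi$ to the station $a_0$ of its clause.
- Each negative occurrence gets two *short chains* between the same stations. A short chain has a new station $b_1$, a relay $P$ from $b_\xi$ to $b_1$ with parameter $\eta^2$, and a relay $Q'$ from $b_1$ to $a_0$ with parameter $1-\eta^6$.

The network has linear size, satisfies Assumption 1, and has contested guarantee $s$.

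*A $\beta$-NE yields a satisfying assignment.* Declare $\xi$ true if $\kappa_{b_\xi}>\eta^3$. By Lemma 3(a), a chain of a false positive literal bids at most $3\eta^2$ at $a_0$.

In a short chain of a false negative literal, Lemma 2(b) gives $y^P>\eta^5$, while $f_{b_1}^P\le\eta^6$. Lemma 2(c) gives $\kappa_{b_1}\le2\eta^6$, so by Lemma 2(a) the relay $Q'$ bids at most $3\eta^6$ at $a_0$.

An unsatisfied clause would thus receive outside bids of at most $18\eta^2\le\eta$, contradicting Lemma 4.

*A satisfying assignment yields an exact NE.* Let each variable slice bid $\frac14$ if its variable is true, and 1 otherwise. Both bids meet its minimum rate, so both are best responses. Let each copy of slice 0 bid $s$ at $a_0$ and $\delta$ at its other stations.

Consider the map that sends each relay to the bid $\max(\delta,\theta-y^v)$ at $i$, with the rest of its budget at $o$. This is a best response, since under GREET an allocation is nondecreasing in the slice's own bid. The map is continuous, so by Brouwer's theorem it has a fixed point, which we let the relays play. Each relay is then 1-stable and satisfies $y^v\le l_o^v\le y^v+\eta^7$.

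If $\xi$ is true, the bids at $b_\xi$ total at most $\frac14+9\eta^2$. In each of its chains, $l_{b_1}^P\ge y^P\ge\eta^2/2\ge\eta^4$. Hence $y^Q=0$, $l_{b_2}^Q\le\eta^7$ and $y^R\ge\frac12$.

If $\xi$ is false, then in each of its short chains $y^P=0$ and $l_{b_1}^P\le\eta^7$. Hence $y^{Q'}\ge(1-\eta^6)(1-\eta)\ge\frac12$.

Every clause has a true literal, so every station $a_0$ receives outside bids of at least 1.

It remains to check slice 0. Its minimum bids use up its excess share, so any deviation moves bid from $a_0$ to the other stations. At $a_0$ it loses exactly the amount moved.

At $a_j$ with $j\ge1$, Lemma 3(b) shows that the others bid at least $1-3\eta\ge\lambda$. So the allocation $g$ of slice 0 there satisfies $0\le g(x)\le x/\lambda$, by (2). It is concave by Lemma 1, since slice 0 has no guarantee at $a_j$. Therefore, for $x\ge\delta$,

$$\lambda\big(g(x)-g(\delta)\big)\le\lambda(x-\delta)\,g(\delta)/\delta\le x-\delta .$$

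The gains never exceed the loss, so slice 0 is playing a best response. ∎

### Proof of Theorem 5

With $s$, $L$ and $G$ as in the proof of Lemma 1, a bid $x$ earns

$$\min(x,s)\frac{L}{x+L}+(1-G)\frac{x}{x+L}=\min\Big\{\frac{(1+L-G)\,x}{x+L},\ \ s+\frac{(1-s-G)\,x}{x+L}\Big\}.$$

Since $G\le1-s$, both terms are concave and nondecreasing in $x$, and hence so is their minimum.

The second term is at least $s\ge\underline f_b^v$. So for $\underline f_b^v<1$, the minimum rates at $b$ are met exactly when

$$x\ge\frac{\underline f_b^v\,L}{1+L-G-\underline f_b^v}.$$

This bound is continuous in the other bids. If $\underline f_b^v=1$, the slice is alone at $b$ and any bid suffices.

As in the proof of Theorem 2, the strategies that meet the minimum rates form a continuously varying simplex containing $(\max(s_b^v,\delta))_b$. By (4), on these strategies $\exp W^v$ is jointly continuous in all bids and quasiconcave in the slice's own bids, with $\exp(-\infty)=0$. By Berge's theorem its maximizers form an upper hemicontinuous correspondence with nonempty, compact, convex values. Kakutani's theorem gives a fixed point, which is an exact NE that meets all minimum rates. ∎
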